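# Optimal complexity theorems for finite families of commuting and almost commuting nonexpansive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a closed convex set in a Hilbert space, with a common fixed point within distance $R$ of the starting point, and let $0<\varepsilon\le R/4$. The usual guarantees for reaching $(\sum_i\|x-T_ix\|^2)^{1/2}\le\varepsilon$ require order $\varepsilon^{-2}$ evaluations, although order $\varepsilon^{-1}$ suffices for one mapping. We prove that, if the mappings commute, a randomized averaging scheme needs only $O(mR/\varepsilon)$ evaluations. More generally, if $m\ge2$ and the commutators have aggregate size at most $\gamma$, the dimension-free randomized complexity is
$$m\Big(\frac R\varepsilon+\frac{R^2}{\varepsilon^2}\min\Big\{1,\frac\gamma\varepsilon\Big\}\Big)$$
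up to absolute constants. For commuting mappings in a $q$-uniformly convex Banach space, we also give a deterministic method that makes each individual residual at most $\varepsilon$ in $O(m^{q+2}R/\varepsilon)$ evaluations, with a constant depending on the space.

**MSC:** 47H09; 47H20; 47J26; 65K15; 68Q25

**Keywords:** common fixed point; commuting nonexpansive mappings; oracle complexity; nonlinear ergodic averages; hybrid methods

## 1 Introduction

Unless stated otherwise, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A mapping $T:C\to C$ is *nonexpansive* if
$$\|Tx-Ty\|\le\|x-y\|\quad\forall x,y\in C.$$
Given $T_1,\dots,T_m:C\to C$ and a starting point $x^0\in C$, we study the problem
$$\text{find } x^*\in F=\bigcap_{i=1}^m\operatorname{Fix}(T_i) \tag{1.1}$$
under two conditions:

(A$_1$) each $T_i$ is nonexpansive;

(A$_2$) $F\ne\emptyset$ and $\operatorname{dist}(x^0,F)\le R$.

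An *evaluation* is the computation of one $T_i$ at one point. Accuracy is measured by the residual
$$\operatorname{res}(x)=\Big(\sum_{i=1}^m\|x-T_ix\|^2\Big)^{1/2}.$$
The *commutation defect* $\gamma\in[0,\infty]$ of the family is defined by
$$\gamma_{ij}=\sup_{x\in C}\|T_iT_jx-T_jT_ix\|,\qquad \gamma_i=\sum_{j=1}^m\gamma_{ij},\qquad \gamma=\Big(\sum_{i=1}^m\gamma_i^2\Big)^{1/2}.$$
Thus $\gamma=0$ exactly when the family commutes.

Under the standard assumptions of Combettes and Hirstoaga [2], a monotone equilibrium problem can be included in (1.1) by taking its resolvent as one of the mappings. Thanh [1], building on Zhou [3], treated a family of nonexpansive mappings together with a pseudomonotone equilibrium problem. His iterates have the form
$$x^{n+1}=\Pr\nolimits_{C_{n+1}\cap D_{n+1}}x^0, \tag{1.2}$$
where the closed convex sets $C_n\cap D_n$ decrease and contain the common solutions. The theorems of [1] give strong convergence without a rate. When the bifunction is zero, the estimates in their proof give $\sum_n\|x^n-T_ix^n\|^2<\infty$. For a finite family, the best of the first $n$ residuals is therefore $O(n^{-1/2})$.

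For one mapping a better rate is available. Halpern's iteration [4],
$$x^{n+1}=\tfrac1{n+2}x^0+\tfrac{n+1}{n+2}Tx^n,$$
satisfies $\|x^n-Tx^n\|\le 2R/(n+1)$, as shown by Lieder [5]; see also Sabach and Shtern [6]. Park and Ryu [7] proved a matching lower bound for deterministic methods, and [8, 9] contain recent extensions. For two mappings, Leuştean and Pinto [10] obtained order $1/n$ for the steps of an alternating Halpern–Mann iteration, but order $n^{-1/2}$ for the two residuals.

Commuting families have been studied since the existence theorems of DeMarr [11] and Browder [12]. Convergent iterations were given by Ishikawa [13] and by Shimizu and Takahashi [14], the latter using double Cesàro means. To our knowledge, no bound of order $1/\varepsilon$ on the number of evaluations has been proved for two general commuting nonexpansive mappings. For affine mappings one can average out one $T_i$ after another. In the nonlinear case, a convex combination of points with residual $\delta$ is only guaranteed a residual of order $\sqrt\delta$. Work on one mapping can therefore undo the work on another.

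In this paper we remove this loss.

* Theorem 2.1 shows that $O(mR/\varepsilon)$ evaluations suffice for a commuting family when $\varepsilon\le R$. This is the order of the Halpern bound for solving the $m$ fixed point problems separately.
* Corollary 2.2 combines this rate with any strongly convergent scheme, such as (1.2).
* Theorem 2.3 determines the randomized complexity for every defect. For fixed $m$, it has order $R/\varepsilon$ precisely when $\gamma=O(\varepsilon^2/R)$, and it reaches the usual order $R^2/\varepsilon^2$ when $\gamma$ is comparable to $\varepsilon$.
* Theorem 2.5 gives a deterministic method of order $1/\varepsilon$ for commuting families. It also applies in $L^p$, $1<p<\infty$.

Our schemes average over orbit segments whose lengths *decrease* geometrically. Before each average, the points are moved forward until all the mappings nearly preserve their mutual distances. That a nonexpansive mapping is then nearly affine on these points is the idea behind the ergodic theorems of Baillon [15] and Bruck [16]. The new point is that, at each scale, the points are already close together on the scale of the required accuracy. The forward motion is then cheap, and the losses over all scales are summable. The lower bound uses a shift chain in the spirit of [7], hidden by random rotations as in [17, 18]. We make no attempt to optimize the constants, which are large.

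We need four lemmas. For $\mathbf w=(w_1,\dots,w_M)\in C^M$, write
$$\overline{\mathbf w}=\frac1M\sum_sw_s,\qquad V(\mathbf w)=\frac1M\sum_s\|w_s-\overline{\mathbf w}\|^2,\qquad T\mathbf w=(Tw_1,\dots,Tw_M).$$
The first lemma is a form of Zarantonello's inequality [19].

**Lemma 1.1** *If $T:C\to C$ is nonexpansive, then*
$$\|T\overline{\mathbf w}-\overline{T\mathbf w}\|^2\le V(\mathbf w)-V(T\mathbf w).$$
*In particular, $V(T\mathbf w)\le V(\mathbf w)$.*

*Proof* We have $V(T\mathbf w)+\|T\overline{\mathbf w}-\overline{T\mathbf w}\|^2=\frac1M\sum_s\|Tw_s-T\overline{\mathbf w}\|^2\le V(\mathbf w)$. □

**Lemma 1.2** (Efron–Stein inequality; [20], applied to each coordinate) *Let $Z$ be an $\mathcal H$-valued function of independent, finitely valued random variables $g_1,\dots,g_m$. Let $Z^{(i)}$ be obtained by replacing $g_i$ with an independent copy. Then*
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac12\sum_i\mathbb E\|Z-Z^{(i)}\|^2.$$

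A *word* is a finite, possibly empty, composition of the mappings $T_j$. If $T_j$ occurs $n_j$ times in the word $W$, put $b_i(W)=\sum_jn_j\gamma_{ij}$. The next two lemmas hold in any Banach space.

**Lemma 1.3** *Assume* (A$_1$) *and $\gamma<\infty$. For every word $W$, every $x\in C$ and every integer $k\ge0$,*
$$\|T_i^kWx-WT_i^kx\|\le k\,b_i(W),\qquad \|Wx-T_i^kWx\|\le\|x-T_i^kx\|+k\,b_i(W).$$

*Proof* Interchanging two adjacent letters $T_i,T_j$ changes the value of a word by at most $\gamma_{ij}$, because the letters to their left are nonexpansive. This gives the first inequality. The second follows because $W$ is nonexpansive. □

**Lemma 1.4** *Let $T:C\to C$ be nonexpansive, let $n\ge2$, and suppose that $\|x-T^kx\|\le\omega$ for $0\le k\le n$. Then some $z\in C$ satisfies $\|x-z\|\le4\omega$ and $\|z-Tz\|\le8\omega/n$.*

*Proof* The contraction principle gives $z\in C$ with $z=\frac1nx+(1-\frac1n)Tz$. For $1\le k\le n$,
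$$\|z-T^kx\|\le\frac\omega n+\Big(1-\frac1n\Big)\|z-T^{k-1}x\|.$$
Hence $\|z-T^nx\|\le\omega+\frac12\|z-x\|$, and so $\|z-x\|\le4\omega$. Finally, $\|z-Tz\|=\|x-z\|/(n-1)$. □

## 2 Convergence and complexity theorems

We begin with the main scheme. Each random integer in it is drawn afresh, independently and uniformly from the indicated set.

**Theorem 2.1** *Assume* (A$_1$) *and* (A$_2$)*, and let $\gamma$ be the commutation defect. Let $J\ge0$ and $P\ge1$ be integers, and put $K=2^J$. Define $y^0$ by*
$$\begin{cases}
v^0=x^0,\\
v^{t+1}=\frac12\big(v^t+T_{i}^{k}v^t\big),& i\in\{1,\dots,m\},\ k\in\{1,\dots,K\},\\
y^0=v^{\tau},&\tau\in\{0,\dots,mP-1\}.
\end{cases}$$
*For $j=1,\dots,J$, put $K_j=2^{1-j}K$ and $M_j=j^4$, and define $y^j$ by*
$$\begin{cases}
G_s=T_1^{g_{s1}}\cdots T_m^{g_{sm}}\quad(1\le s\le M_j),& g_{si}\in\{0,\dots,K_j-1\},\\
W=T_{i_\tau}^{K_j}\cdots T_{i_1}^{K_j},&\tau\in\{0,\dots,mM_j-1\},\ i_t\in\{1,\dots,m\},\\
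y^j=\dfrac1{M_j}\displaystyle\sum_{s=1}^{M_j}WG_sy^{j-1}.
\end{cases}$$
*There is an absolute constant $c\ge1$ such that:*

(i) *the scheme uses at most $cmKP$ evaluations;*

(ii) *$\|y^J-p\|\le\|x^0-p\|$ for every $p\in F$ and every outcome;*

(iii) *with the convention $0\cdot\infty=0$,*
$$\big(\mathbb E\operatorname{res}(y^J)^2\big)^{1/2}\le c\Big(\frac R{K\sqrt P}+(K-1)\gamma\Big). \tag{2.1}$$

*In particular, for a commuting family and $P=1$, at most $cmK$ evaluations give a root-mean-square residual of at most $cR/K$.*

*Proof* All random points take finitely many values. Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. For a random point $x\in C$ and an integer $L\ge1$, put
$$a_i(x,L)=\max_{0\le k\le L}\|x-T_i^kx\|_2,\qquad A(x,L)=\Big(\sum_ia_i(x,L)^2\Big)^{1/2}.$$
The left side of (2.1) is $A(y^J,1)$. We argue in five steps.

*Step 1. Assertions* (i) *and* (ii) *hold.*

Computing $y^0$ takes at most $mPK$ evaluations. Stage $j$ takes at most
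$$M_j(mK_j+mM_jK_j)\le4mKj^82^{-j}$$
evaluations, and $\sum_jj^82^{-j}<\infty$. For $p\in F$, the set $\{x\in C:\|x-p\|\le\|x^0-p\|\}$ is convex and invariant under each $T_i$. It therefore contains every point generated.

*Step 2. We have $A(y^0,K)\le6R/\sqrt P$.*

Take $p\in F$ with $\|x^0-p\|\le R$. By the parallelogram law,
$$\|v^{t+1}-p\|^2\le\|v^t-p\|^2-\tfrac14\|v^t-T_i^kv^t\|^2.$$
Take expectations and sum over $0\le t<mP$. With $r_i(k)=\|y^0-T_i^ky^0\|_2$, this gives
$$\frac1K\sum_{i=1}^m\sum_{k=1}^Kr_i(k)^2\le\frac{4R^2}P.$$
Nonexpansiveness gives $r_i(k)\le r_i(l)+r_i(|k-l|)$. Averaging over $1\le l\le K$, we obtain, for $1\le k\le K$,
$$r_i(k)\le\frac3K\sum_{l=1}^Kr_i(l)\le3\Big(\frac1K\sum_{l=1}^Kr_i(l)^2\Big)^{1/2}.$$
This proves the claim, and also (2.1) when $J=0$. From now on we may assume $J\ge1$ and $\gamma<\infty$.

In Steps 3 and 4 we fix a stage $j$ and abbreviate
$$x=y^{j-1},\quad x^+=y^j,\quad L=K_j,\quad M=M_j,\quad a_i=a_i(x,L),\quad w_s=WG_sx.$$
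The random choices of this stage are independent of $x$. For $1\le i\le m$ and $0\le k\le L/2$, we decompose
$$x^+-T_i^kx^+=\frac1M\sum_su_s+e_{i,k}, \tag{2.2}$$
where
$$u_s=w_s-T_i^kw_s,\qquad e_{i,k}=\overline{T_i^k\mathbf w}-T_i^k\overline{\mathbf w}.$$

*Step 3. The first term in* (2.2) *satisfies*
$$\Big\|\frac1M\sum_su_s\Big\|_2\le\Big(\frac12+\frac1{\sqrt M}\Big)a_i+(M+2)L^2\gamma_i. \tag{2.3}$$

Fix $s$ and write $WG_s=Q'T_i^{g}Q''$, where $g=g_{si}$ and the words $Q',Q''$ do not depend on $g$. Then
$$b_i(Q')+b_i(Q'')\le\beta:=b_i(W)+L\gamma_i.$$
Put $z_l=Q'T_i^lQ''x$, so that $w_s=z_g$. Lemma 1.3 gives, for all $l,n\ge0$,
$$\|T_i^kz_l-z_{l+k}\|\le k\,b_i(Q'),\qquad \|z_l-z_{l+n}\|\le\|x-T_i^nx\|+n\,b_i(Q''). \tag{2.4}$$
Consequently,
$$\|u_s\|\le\|x-T_i^kx\|+k\beta. \tag{2.5}$$
On averaging over $g$, most terms cancel:
$$\frac1L\sum_{l=0}^{L-1}(z_l-z_{l+k})=\frac1L\sum_{l=0}^{k-1}(z_l-z_{l+L}).$$
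Apply (2.4) with $n=L$, and then average over the other exponents of $G_s$. We find that $u=\mathbb E[u_s\mid x,W]$ satisfies
$$\|u\|\le\frac kL\|x-T_i^Lx\|+k\beta. \tag{2.6}$$
Given $x$ and the word $W$, the vectors $u_s$ are independent and identically distributed. Hence (2.5), (2.6) and $k\le L/2$ give
$$\Big\|\frac1M\sum_su_s\Big\|_2\le\|u\|_2+\frac{\|u_1\|_2}{\sqrt M}\le\Big(\frac12+\frac1{\sqrt M}\Big)a_i+L\|\beta\|_2.$$
It remains to bound $\beta$. We have $b_i(W)\le L\sum_{t=1}^{mM}\gamma_{i,i_t}$. The last sum has mean $M\gamma_i$ and variance at most $M\sum_l\gamma_{il}^2\le M\gamma_i^2$. Thus $\|b_i(W)\|_2\le(M+1)L\gamma_i$, and (2.3) follows.

*Step 4. There are numbers $d_i\ge0$ such that $\|e_{i,k}\|_2\le d_i$ for all $k\le L/2$ and*
$$\Big(\sum_id_i^2\Big)^{1/2}\le\frac{A(x,L)+L^2\gamma}{\sqrt M}. \tag{2.7}$$

By Lemma 1.1,
$$\|e_{i,k}\|^2\le V(\mathbf w)-V(T_i^k\mathbf w)\le V(\mathbf w)-V(T_i^L\mathbf w).$$
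Let $d_i^2$ be the expectation of the right side. Put
$$\mathbf w^0=(G_1x,\dots,G_Mx),\qquad \mathbf w^{t+1}=T_{i_{t+1}}^L\mathbf w^t.$$
Then $\mathbf w=\mathbf w^\tau$. The index $i_{t+1}$ is uniform and independent of $\mathbf w^t$, and $\tau$ is independent of the whole sequence. Therefore
$$\frac1m\sum_id_i^2=\frac1{mM}\sum_{t=0}^{mM-1}\mathbb E\big[V(\mathbf w^t)-V(\mathbf w^{t+1})\big]\le\frac{\mathbb EV(\mathbf w^0)}{mM}. \tag{2.8}$$
Let $G=G_1$, and let $G^{(i)}$ be obtained by replacing its exponent $g=g_{1i}$ with an independent copy $g'$. The sample mean minimizes the mean squared distance to the sample. Using this and Lemma 1.2, conditionally on $x$, we get
$$\mathbb EV(\mathbf w^0)\le\mathbb E\big\|Gx-\mathbb E[Gx\mid x]\big\|^2\le\frac12\sum_i\|Gx-G^{(i)}x\|_2^2.$$
As in (2.4),
$$\|Gx-G^{(i)}x\|\le\|x-T_i^{|g-g'|}x\|+L^2\gamma_i.$$
Since $g,g'$ are independent of $x$, it follows that $\|Gx-G^{(i)}x\|_2\le a_i+L^2\gamma_i$. Thus $\mathbb EV(\mathbf w^0)\le(A(x,L)+L^2\gamma)^2$, and (2.8) yields (2.7).

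*Step 5. Assertion* (iii) *holds.*

Insert (2.3) and (2.7) into (2.2). Take the maximum over $k\le L/2$ and then the Euclidean norm over $i$. Since $M+3\le4M$, we obtain
$$A(x^+,L/2)\le\Big(\frac12+\frac2{\sqrt M}\Big)A(x,L)+4ML^2\gamma.$$
For $\rho_j=A(y^j,2^{-j}K)/(2^{-j}K)$, this reads
$$\rho_j\le\Big(1+\frac4{j^2}\Big)\rho_{j-1}+16j^42^{-j}K\gamma.$$
Both $\prod_j(1+4/j^2)$ and $\sum_jj^42^{-j}$ are finite. So $\rho_J$ is at most an absolute constant times $\rho_0+K\gamma$. Now $\rho_J=A(y^J,1)$, Step 2 gives $\rho_0\le6R/(K\sqrt P)$, and $K\le2(K-1)$. This proves (2.1). □

By assertion (ii), the scheme can be added to a strongly convergent method without changing its limit.

**Corollary 2.2** *Let $T_1,\dots,T_m:C\to C$ be commuting nonexpansive mappings, and let $\{x^n\}\subset C$ converge strongly to $p\in F$. For $n=1,2,4,\dots$, let $\hat x^n$ be the output of the scheme in Theorem 2.1, started at $x^n$ with $K=n$ and $P=1$. Then $\hat x^n\to p$ strongly for every outcome, and*
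$$\big(\mathbb E\operatorname{res}(\hat x^n)^2\big)^{1/2}=o(1/n).$$
*Computing $\hat x^1,\hat x^2,\hat x^4,\dots,\hat x^n$ takes at most $2cmn$ additional evaluations.*

*Proof* Apply Theorem 2.1 with $R=\|x^n-p\|$, which tends to zero. □

For the hybrid iterates (1.2), this extra cost has the same order as the evaluations already made in $n$ steps. The improved rate concerns the residuals of the $T_i$. No rate is asserted for the pseudomonotone bifunction.

We next show that Theorem 2.1 is optimal. A *method* may know $\mathcal H$, $C$, $x^0$ and all the parameters, but it learns about the mappings only through evaluations. Its queries and its output in $C$ are arbitrary measurable functions of the previous answers and a random seed.

Let $\mathcal N(m,R,\gamma,\varepsilon)$ be the least $N$ with the following property. For all $\mathcal H$, $C$ and $x^0$, some method using at most $N$ evaluations outputs a point of residual at most $\varepsilon$, with probability at least $1/2$, for every family satisfying (A$_1$) and (A$_2$) whose defect is at most $\gamma$.

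**Theorem 2.3** *There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$, $0<\varepsilon\le R/4$ and $0\le\gamma\le\infty$,*
$$c_1\le\frac{\mathcal N(m,R,\gamma,\varepsilon)}{m\left(\dfrac R\varepsilon+\dfrac{R^2}{\varepsilon^2}\min\Big\{1,\dfrac\gamma\varepsilon\Big\}\right)}\le c_2 .$$

*Proof* The first step gives the upper bound, and the other four give the lower bound.

*Step 1. The upper bound holds.*

In Theorem 2.1, let $K$ be the largest of $1,2,4,\dots$ not exceeding $\min\{R/\varepsilon,\ 1+\varepsilon/(4c\gamma)\}$, where $\varepsilon/0=\infty$. Let $P=\lceil(4cR/(K\varepsilon))^2\rceil$. The right side of (2.1) is at most $\varepsilon/2$, so Markov's inequality gives success probability at least $3/4$. The number of evaluations is $O(mR^2/(K\varepsilon^2))$, and
$$1/K\le2\max\big\{\varepsilon/R,\ \min\{1,4c\gamma/\varepsilon\}\big\}.$$

*Step 2. Construction of a pair of mappings with a small commutator.*

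Fix an integer $n\ge1$ and $\mu\in\{0\}\cup[1/n,1]$. Put
$$\theta=\frac1{8n},\qquad \sigma(t)=\min\{(t-\theta)_+,1\},\qquad w^*=\frac{7\sqrt n-1}8\in\Big[\frac34\sqrt n,\sqrt n\Big].$$
For $\xi\in\mathbb R^{n+1}$ write $w=w(\xi)=\min\{(\xi_{n+1}-\theta)_+,\sqrt n\}$. For $|h|\le\sqrt n$ define $S_\pm(\xi,h)=(\xi',h'_\pm)$ by
$$\begin{cases}
\xi'_1=1,\qquad \xi'_l=\sigma(\xi_{l-1})\quad(2\le l\le n),\\
\xi'_{n+1}=(1-\frac1n)w+\frac1{\sqrt n}\sigma(\xi_n),\\
h'_\pm=(1-\mu)h\pm\sqrt{\mu/n}\,(w^*-w).
\end{cases}$$
We have $0\le\xi'_l\le1$ for $l\le n$ and $0\le\xi'_{n+1}\le\sqrt n$. Hence $\|\xi'\|^2\le2n$. Also $|h'_\pm|\le(1-\mu)\sqrt n+\sqrt\mu\le\sqrt n$.

Let $\Delta$ denote the difference between the values at two inputs. Convexity of the square gives
$$(\Delta\xi'_{n+1})^2\le\Big(1-\frac1n\Big)(\Delta w)^2+(\Delta\xi_n)^2,\qquad (\Delta h'_\pm)^2\le(\Delta h)^2+\frac1n(\Delta w)^2.$$
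Since $\sigma$ is $1$-Lipschitz and $|\Delta w|\le|\Delta\xi_{n+1}|$, both $S_+$ and $S_-$ are nonexpansive. They have the common fixed point
$$\xi_l=1-(l-1)\theta\quad(l\le n),\qquad\xi_{n+1}=w^*+\theta,\qquad h=0,$$
whose squared norm is at most $2n$.

The vectors $S_+S_-(\xi,h)$ and $S_-S_+(\xi,h)$ differ only in the last coordinate, and there by
$$2\sqrt{\mu/n}\,\big[w-w(\xi')+\mu(w^*-w)\big].$$
Here $|w-\xi'_{n+1}|\le1/\sqrt n$, $|\xi'_{n+1}-w(\xi')|\le\theta$ and $|w^*-w|\le\sqrt n$. Therefore
$$\|S_+S_-(\xi,h)-S_-S_+(\xi,h)\|\le2\sqrt\mu\,(2/n+\mu)\le6\mu^{3/2}. \tag{2.9}$$

*Step 3. If $\xi_n\le\theta$ and $\xi_{n+1}\le\theta$, then*
$$\sum_\pm\|(\xi,h)-S_\pm(\xi,h)\|^2\ge\max\{\mu,1/n\}. \tag{2.10}$$

In this case $w=0$, so $h'_+-h'_-\ge\frac32\sqrt\mu$. Hence $(h-h'_+)^2+(h-h'_-)^2\ge\mu$.

Next put $\tilde\xi_0=1$ and $\tilde\xi_l=\min\{\xi_l,1\}$. For $1\le l\le n$ we have $\tilde\xi_{l-1}-\theta\le\xi'_l\le1$, and therefore
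$$|\xi'_l-\xi_l|\ge\xi'_l-\tilde\xi_l\ge\tilde\xi_{l-1}-\tilde\xi_l-\theta.$$
Summation gives $\sum_{l\le n}|\xi'_l-\xi_l|\ge1-(n+1)\theta\ge3/4$. By the Cauchy–Schwarz inequality, $2\|\xi'-\xi\|^2\ge1/n$. This proves (2.10).

*Step 4. There is a distribution of families satisfying* (A$_1$) *and* (A$_2$)*, with defect at most $6R\mu^{3/2}/\sqrt n$, on which every method with at most $mn/6$ evaluations has, with probability at least $3/4$, an output satisfying*
$$\operatorname{res}\ge\frac R{2\sqrt n}\max\{\mu,1/n\}^{1/2}. \tag{2.11}$$

Put $\nu=\lfloor m/2\rfloor\ge m/3$. For a large $d$, let $C$ be the product of $\nu$ copies of the block
$$\{y\in\mathbb R^d:\|y\|^2\le2n\}\times[-\sqrt n,\sqrt n],$$
and let $x^0=0$. For each block $b$, choose independently a uniformly random orthonormal frame $U_b=(u_{b,1},\dots,u_{b,n+1})$ in $\mathbb R^d$.

The mappings $T_{2b-1}$ and $T_{2b}$ change only block $b$. They send its component $(y,h)$ to $(U_b\xi',h'_+)$ and $(U_b\xi',h'_-)$ respectively, where $\xi=U_b^{\mathsf T}y$. If $m$ is odd, $T_m$ is the identity. By Step 2, these are nonexpansive self-mappings of $C$ with a common fixed point of norm at most $\sqrt{2n\nu}$. Mappings belonging to different blocks commute, so (2.9) bounds the defect by $6\sqrt{2\nu}\,\mu^{3/2}$.

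Fix the seed of the method and run it against a truncated oracle. For $t\le n$, this oracle answers the $t$-th query to block $b$ after replacing $\xi_l$ by $0$ for all $l\ge t$. All other queries are answered correctly. A truncated answer has $\xi'_l=0$ for $l>t$, so it depends on $U_b$ only through $u_{b,1},\dots,u_{b,t}$.

For $t\le n$, let $y_{b,t}\in\mathbb R^d$ be the $y$-component in block $b$ of the $t$-th query to that block. If there is no such query, take the corresponding component of the output. This vector is determined by $u_{b,1},\dots,u_{b,t-1}$ and the frames of the other blocks. Conditionally on these, each $u_{b,l}$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension $d-t+1$. Chebyshev's inequality gives
$$\mathbb P\big(\langle u_{b,l},y_{b,t}\rangle>\theta\big)\le\frac{2n}{\theta^2(d-n)}\qquad(l\ge t).$$
There are at most $\nu n(n+1)$ such events. For large $d$, with probability at least $3/4$ none of them occurs. In that case every truncated answer is the true answer, so the run coincides with the true run.

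The method makes at most $mn/6\le\nu n/2$ queries. Hence at least $\nu/2$ blocks receive fewer than $n$ of them. In each such block, $y_{b,n}$ is a component of the output, and its coordinates satisfy $\xi_n,\xi_{n+1}\le\theta$. Since $\|y-U_b\xi'\|\ge\|\xi-\xi'\|$, Step 3 gives
$$\operatorname{res}^2\ge\frac\nu2\max\{\mu,1/n\}.$$
Rescaling the whole construction by $R/\sqrt{2n\nu}$ and averaging over the seed proves the claim.

*Step 5. The lower bound holds.*

By Step 4, $\mathcal N\ge mn/6$ whenever $6R\mu^{3/2}/\sqrt n\le\gamma$ and the right side of (2.11) exceeds $\varepsilon$.

First take $\mu=0$ and $n=\lfloor R/(4\varepsilon)\rfloor\ge R/(8\varepsilon)$. The defect is zero and (2.11) is at least $2\varepsilon$. Thus
$$\mathcal N\ge\frac{mR}{48\varepsilon}. \tag{2.12}$$

Now take $\mu=\min\{1,\gamma/(36\varepsilon)\}$. If $\mu<6\varepsilon/R$, then $\mu R^2/\varepsilon^2\le6R/\varepsilon$, and (2.12) already gives the result. Otherwise put
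$$n=\Big\lfloor\frac{\mu R^2}{16\varepsilon^2}\Big\rfloor\ge\frac{\mu R^2}{32\varepsilon^2}.$$
Then $\mu n\ge1$ and $4\varepsilon\le R\sqrt{\mu/n}\le6\varepsilon$. The defect is at most $36\mu\varepsilon\le\gamma$, and (2.11) is at least $2\varepsilon$. Hence $\mathcal N\ge m\mu R^2/(192\varepsilon^2)$. Together with (2.12), this proves the lower bound. □

For a commuting family, the order $1/\varepsilon$ requires neither randomness nor an inner product. From now on, $C$ is a nonempty closed convex subset of a *$q$-uniformly convex* Banach space $E$. This means that, for some $q\ge2$ and $0<\kappa\le1$,
$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-\kappa\|u-v\|^q\quad\forall u,v\in E. \tag{2.13}$$
Hilbert spaces satisfy (2.13) with $q=2$. The spaces $L^p$, $1<p<\infty$, satisfy it with $q=\max\{p,2\}$; see [21].

Let $T_1,\dots,T_m:C\to C$ be commuting and nonexpansive. Fix an integer $K\ge1$, a tolerance $\eta>0$, an index $i$ and a nonempty set $I\subset\{1,\dots,K\}$. Put
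$$\Pi=T_1^K\cdots T_m^K,\qquad \ell(y)=\max_{k\in I}\|y-T_i^ky\|.$$
By Lemma 1.3, $\ell(\Pi y)\le\ell(y)$. A *mixing step* from $x\in C$ is defined by
$$\begin{cases}
y=\Pi^tx,\ \text{where } t\ge0\text{ is least such that }\ell(y)^q-\ell(\Pi y)^q\le\kappa\eta^q,\\
k\in I\ \text{attains the maximum in }\ell(\Pi y),\\
x^+=\frac12(y+T_i^ky).
\end{cases}$$
Clearly $t\le\ell(x)^q/(\kappa\eta^q)$, and the step takes at most $(t+2)(m+1)K$ evaluations.

**Lemma 2.4** *A mixing step has the following properties.*

(a) *$\|x^+-T_r^lx^+\|\le\|x-T_r^lx\|+\eta$ for $1\le r\le m$ and $0\le l\le K$.*

(b) *$\|x^+-T_i^kx^+\|\le\frac12\|x-T_i^{2k}x\|+\eta$.*

(c) *For each $z\in C$ there is $z^+\in C$ with $\|z^+-T_iz^+\|\le\|z-T_iz\|$ and*
$$\|x^+-z^+\|^q\le\big(\|x-z\|+K\|z-T_iz\|\big)^q-\kappa\big(\ell(x^+)-2\eta\big)_+^q.$$

*Proof* Put $y'=T_i^ky$ and $d=\|y-y'\|$. Let $U=T_r^l$ with $l\le K$. By commutativity, $\Pi=U'U$ for some word $U'$, so
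$$\ell(\Pi y)=\|\Pi y-\Pi y'\|\le\|Uy-Uy'\|\le d\le\ell(y). \tag{2.14}$$
Let $v=\frac12(Uy+Uy')$. Each of $Ux^+$ and $v$ lies within $d/2$ of both $Uy$ and $Uy'$. By (2.13), their midpoint lies within $((d/2)^q-\kappa\|Ux^+-v\|^q)^{1/q}$ of both. The triangle inequality and (2.14) now give
$$\kappa\|Ux^+-v\|^q\le2^{-q}\big(d^q-\|Uy-Uy'\|^q\big)\le\kappa\eta^q.$$
Thus $\|Ux^+-v\|\le\eta$. By Lemma 1.3,
$$\|x^+-v\|\le\|y-Uy\|\le\|x-Ux\|,$$
which proves (a). For $U=T_i^k$ we have $x^+-v=\frac12(y-T_i^{2k}y)$, which proves (b).

The same estimates and the stopping rule give
$$\ell(x^+)\le\ell(y)+\eta\le\ell(\Pi y)+2\eta\le d+2\eta.$$
Put $z^+=\Pi^tz$. Then $\|z^+-T_iz^+\|\le\|z-T_iz\|$, and both $y$ and $y'$ lie within $\|x-z\|+K\|z-T_iz\|$ of $z^+$. Applying (2.13) to $y-z^+$ and $y'-z^+$ proves (c). □

**Theorem 2.5** *Let $E$ satisfy* (2.13)*, let $C\subset E$ be nonempty, closed and convex, and let $T_1,\dots,T_m:C\to C$ be commuting nonexpansive mappings. Suppose that $x^0\in C$ and $\|x^0-T_i^kx^0\|\le D$ for all $i$ and $k$; under* (A$_2$) *one may take $D=2R$. For $0<\varepsilon\le D$, a deterministic method finds $x\in C$ with*
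$$\max_i\|x-T_ix\|\le\varepsilon$$
*in at most $c(q,\kappa)\,m^{q+2}D/\varepsilon$ evaluations.*

*Proof* Choose integers $B\ge2$ and $n_0$, depending only on $q$ and $\kappa$, such that
$$(16+32/B)^q-16^q\le\tfrac12\kappa8^{-q},\qquad n_0\ge1+2\cdot128^q/\kappa.$$
Let $K_1$ be the least power of two with $K_1\ge2D/\varepsilon$, and put $K_j=2^{1-j}K_1$. Define $\delta_1=\frac12$ and $\delta_{j+1}=\delta_j+\frac1{4j^2}$, so that $\delta_j<1$ for all $j$.

We run stage $j$ as long as $K_j\ge2$. At its start, with $K=K_j$, the current point will satisfy
$$\|x-T_i^Kx\|\le\delta_jK\varepsilon,\qquad\max_{k\le K}\|x-T_i^kx\|\le BK\varepsilon\qquad(1\le i\le m). \tag{2.15}$$
The point $x^0$ satisfies (2.15) for $j=1$. Stage $j$ uses the tolerance
$$\eta=\frac{K\varepsilon}{8j^2m(n_0+1)}$$
and consists of two passes.

1. For $i=1,\dots,m$ in turn, repeat the mixing step with $I=\{1,\dots,K\}$ until $\ell(x)\le BK\varepsilon/4$.
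2. For $i=1,\dots,m$ in turn, perform one mixing step with $I=\{K/2\}$.

By Lemma 2.4(a), a run of at most $m(n_0+1)$ mixing steps increases each displacement $\|x-T_r^lx\|$, $l\le K$, by at most $K\varepsilon/(8j^2)$.

*Step 1. Each index needs at most $n_0$ steps in the first pass.*

Suppose this holds for the indices before $i$. When the work on $i$ starts, we have $\|x-T_i^Kx\|\le2K\varepsilon$ and $\ell(x)\le2BK\varepsilon$. The function $k\mapsto\|x-T_i^kx\|$ is subadditive, so it is at most $4BK\varepsilon$ for $k\le BK$. Lemma 1.4, with $n=BK$, gives $z\in C$ such that
$$\|x-z\|\le16BK\varepsilon,\qquad\|z-T_iz\|\le32\varepsilon.$$
The point $z$ is used only in the analysis. Update it by Lemma 2.4(c) after each step, and put $\rho=\|x-z\|/(BK\varepsilon)$. Initially $\rho\le16$.

If a step ends with $\ell(x^+)>BK\varepsilon/4$, then $\ell(x^+)-2\eta\ge BK\varepsilon/8$. For $\rho\le16$, the new value $\rho^+$ therefore satisfies
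$$(\rho^+)^q\le(\rho+32/B)^q-\kappa8^{-q}\le\rho^q-\tfrac12\kappa8^{-q}.$$
So $\rho$ stays at most $16$, and there are at most $2\cdot128^q/\kappa$ such steps. The next step ends the work on $i$.

*Step 2. Conditions* (2.15) *pass from $j$ to $j+1$.*

By Step 1, the stage has at most $m(n_0+1)$ steps. Apply Lemma 2.4(b) to the second-pass step for $i$, and Lemma 2.4(a) to all the other steps. At the end of the stage,
$$\|x-T_i^{K/2}x\|\le\frac{\delta_jK\varepsilon}2+\frac{K\varepsilon}{8j^2}=\delta_{j+1}\frac K2\varepsilon.$$
The stopping rule of the first pass and Lemma 2.4(a) give
$$\max_{k\le K}\|x-T_i^kx\|\le\frac{BK\varepsilon}4+\frac{K\varepsilon}8\le B\frac K2\varepsilon.$$
This proves the claim. When $K_j=1$ is reached, (2.15) gives $\|x-T_ix\|\le\varepsilon$ for every $i$.

*Step 3. The stated bound on the evaluations holds.*

Throughout stage $j$ we have $\ell(x)\le2BK_j\varepsilon$. Thus each mixing step has $t=O((j^2m)^q)$, with a constant depending only on $q$ and $\kappa$. The stage, including its stopping tests, takes $O(m^{q+2}j^{2q}K_j)$ evaluations. Since $\sum_jj^{2q}2^{-j}<\infty$ and $K_1<4D/\varepsilon$, the total is $O(m^{q+2}D/\varepsilon)$. □

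In Hilbert spaces, Theorem 2.3 with $\gamma=0$ shows that the order $1/\varepsilon$ in Theorem 2.5 is optimal for each fixed $m\ge2$. We do not claim that its dependence on $m$ is optimal.
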